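\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PTheta}{\mathcal{P}(\Theta)}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\DF}{\Pi_{\mathrm{DF}}}
\allowdisplaybreaks

\title[Sharp Limits on the Prior Robustness of GVI]{Sharp Limits on the Prior Robustness of Generalised Variational Inference in the Diaconis--Freedman Location Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
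We study how far Generalised Variational Inference (GVI) with a bounded divergence can repair the inconsistency found by Diaconis and Freedman in the symmetric location model. The observations are independent, have a symmetric $C^1$ density with compact support, and are recorded to precision $h_n=o(1/n)$. The loss is the negative log--likelihood of the recorded data. At a fixed learning rate, GVI is consistent in probability for the location under every bounded divergence and every prior if and only if $h_n\ge n^{-2}\exp\{-o(\sqrt{\log n})\}$. We give the corresponding criterion for every bounded sequence of learning rates. When it holds and $h_n\le n^{-a}$ for some $a>3/2$, we also find the exact worst case rate of convergence. For $h_n=n^{-2}$ and a fixed learning rate this is $\log\log n/\sqrt{\log n}$. For unrounded data, the consistency asserted by Mildner, Giampouras, and Damoulas fails.
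\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose that we observe $X_i=\theta+\varepsilon_i$, where the errors are independent with an unknown symmetric law $G$, and wish to infer $\theta$. Diaconis and Freedman \cite{DF} gave $\theta$ a normal prior and $G$ a symmetrised Dirichlet process prior with Cauchy base measure. They showed that the Bayes posterior for $\theta$ can then be inconsistent, even for a smooth and compactly supported error density.

Generalised Variational Inference (GVI), due to Knoblauch, Jewson, and Damoulas \cite{KJD}, suggests a remedy. Given a loss $L_n$, a prior $\Pi$, a divergence $D$, and a learning rate $\beta_n$, one minimises
\begin{equation}\label{eqn:gvi}
T_n(\nu):=n\int_\Theta L_n\,d\nu+\beta_n^{-1}D(\nu:\Pi)
\end{equation}
over probability measures $\nu$ on the hypothesis space $\Theta$. Mildner, Giampouras, and Damoulas \cite{MGD} observed that a bounded $D$ forces the minimiser to have nearly minimal loss, whatever the prior. Under a separation condition on the loss they deduced consistency, and rates for the excess loss arbitrarily close to $n^{-1}$. Their application \cite[Proposition 8]{MGD} is the example above. It asserts that, with the negative log--likelihood as loss, every bounded lower semi--continuous divergence restores consistency.

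This leads to three questions. Does a bounded divergence in fact repair the example? If that depends on how accurately the data are recorded, where does the repair stop? And how quickly can the posterior converge?

For exact data the answer to the first question is negative. With Lebesgue densities the objective is unbounded below. With the likelihood of point masses, a minimiser may stay at $(X_1+X_2)/2$ for all $n$ (Proposition~\ref{prop:exact}). We therefore let the data be recorded to a precision $h_n$, which makes the likelihood unambiguous and bounded. The model and the prior are unchanged, and we consider $nh_n\to0$.

Our main result is Theorem~\ref{thm:threshold}. At a fixed learning rate it says that the conclusion of \cite[Proposition 8]{MGD} holds, in probability, exactly when
\begin{equation}\label{eqn:threshold}
h_n\ge n^{-2}\exp\bigl\{-o\bigl(\sqrt{\log n}\bigr)\bigr\}.
\end{equation}
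This range includes $h_n=n^{-a}$ for $1<a\le2$, where the Bayes posterior of Diaconis and Freedman is still inconsistent. If \eqref{eqn:threshold} fails, there is a bounded metric under which every GVI posterior based on their prior is inconsistent too. Theorem~\ref{thm:rates} gives matching upper and lower bounds on the rate when $h_n\le n^{-a}$ for some $a>3/2$. Theorem~\ref{thm:fdiv} shows that at precision $n^{-a}$, $a>2$, every bounded $f$--divergence admits inconsistent near minimisers, under every prior.

The location itself is not hard to estimate. There are adaptive estimators \cite{Stone,Beran}, the second of which compares a density estimate with its reflection, and there are consistent priors \cite{GGR}. Our question is what boundedness of the divergence alone can deliver. Work subsequent to \cite{MGD} gives explicit GVI solutions dominated by the prior \cite{WN}, consistency of variational approximations \cite{NWGA}, and contraction of Gibbs posteriors under prior mass conditions \cite{Mildner}. We know of no earlier threshold or rate for GVI in the present model. The general theorems of \cite{MGD} do not apply to it, since $\inf_GL_n(\theta,G)$ varies by only $o_P(1)$ as $\theta$ ranges over $\R$.

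Our proofs show that the profile likelihood essentially counts the pairs of observations that are mirror images about $\theta$. At fine precision its peaks behave like maxima of Poisson variables. Such maxima are well understood for independent counts \cite{ACH} and for scan statistics of independent points \cite{Penrose}, and the tail calculations below are of that familiar kind. Here the counts come from $\binom n2$ dependent pairwise sums, and we must locate all near maximisers, because the prior may choose among them.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states the theorems. Section~\ref{sec:profile} describes the profile likelihood, and Section~\ref{sec:examples} treats exact data and the Bayes posterior. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
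As in \cite{MGD}, let $\Theta=\R\times\overline{\mathcal P}$, where $\overline{\mathcal P}$ is the set of laws symmetric about zero, and let $P_{\theta,G}=\delta_\theta\star G$. We write $\DF$ for the prior under which $\theta\sim\mathcal N(0,1)$ and, independently, $G$ is the average of $F$ and its reflection, where $F$ is a Dirichlet process whose base measure $\alpha$ is the standard Cauchy law.

For $A\subset\R$ and $Q\in\PTheta$ we abbreviate $Q(A\times\overline{\mathcal P})$ to $QA$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $x_n\lesssim y_n$ if eventually $x_n\le Cy_n$, and $x_n\asymp y_n$ if also $y_n\lesssim x_n$. Events hold with high probability (w.h.p.) if their probabilities tend to one.

\subsection{Assumptions}
The first assumption covers the densities of \cite{DF}.

\begin{assumption}\label{asp:data}
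The $X_i$ are independent with a common density $p_0\in C_c^1(\R)$ that is symmetric about $\theta_0$.
\end{assumption}

Put $b=\sup p_0$, $N_\eta=[\theta_0-\eta,\theta_0+\eta]$, and
\[
\rho(\theta)=\int p_0(x)\,p_0(2\theta-x)\,dx .
\]
Thus $2\rho$ is the density of $(X_1+X_2)/2$. By symmetry, for $t$ in any bounded set,
\begin{equation}\label{eqn:rho}
\rho(\theta_0)-\rho(\theta_0+t)=\tfrac12\|p_0-p_0(\cdot-2t)\|_2^2\asymp t^2 .
\end{equation}

The second assumption says that the recording is fine enough for most observations to be untied. It allows fixed and decreasing learning rates.

\begin{assumption}\label{asp:seq}
The positive sequences $h_n$ and $\beta_n$ satisfy $nh_n\to0$ and $\bar\beta:=\sup_n\beta_n<\infty$.
\end{assumption}

Our results are expressed through
\begin{equation}\label{eqn:g}
\lambda_n=n^2h_n,\qquad \Lambda_n=\log\frac1{h_n},\qquad
g_n=\lambda_n+\frac{\Lambda_n}{\log^2(e+\Lambda_n/\lambda_n)},\qquad s_n=\sqrt{\frac{g_n}{\Lambda_n}}.
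\end{equation}
When $g_n\to\infty$, it is the order of the log--likelihood that separates $\theta_0$ from wrong locations. The sequence $s_n$ measures the fluctuations of the maximal log--likelihood.

\subsection{Generalised Variational Inference with Recorded Data}
Let $I_j=[jh_n,(j+1)h_n)$. We observe the cell labels $Y_i=\lfloor X_i/h_n\rfloor$ and take
\[
L_n(\theta,G)=-\frac1n\sum_{i=1}^n\log P_{\theta,G}(I_{Y_i})\in[0,\infty].
\]
As in \cite[Proposition 8]{MGD}, we optimise over all of $\PTheta$. A fixed tolerance removes any question of attainment.

\begin{definition}
The set of GVI posteriors is
\[
\Sn(D,\Pi)=\{Q\in\PTheta:T_n(Q)\le\inf T_n+1\}.
\]
We write $\Sn(M)$ for the union of these sets over all priors $\Pi$ and all divergences with $0\le D\le M$.
\end{definition}

A statement about every GVI posterior applies in particular to every exact minimiser. Suprema over these sets are measurable, since the recorded data are discrete.

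The lower bounds use the Kolmogorov distance between location marginals,
\[
\dK(Q,\Pi)=\sup_{t\in\R}\bigl|Q(-\infty,t]-\Pi(-\infty,t]\bigr|,
\qquad\text{and}\qquad D_M=D_{TV}+M\dK .
\]
The divergence $D_M$ is a convex, weakly lower semi--continuous metric bounded by $M+1$. It therefore meets the requirements of \cite[Proposition 8]{MGD}.

\section{Main Results}\label{sec:results}

We first characterise when boundedness of the divergence guarantees consistency.

\begin{theorem}\label{thm:threshold}
Make Assumptions~\ref{asp:data} and~\ref{asp:seq}.
\begin{enumerate}
\item[(i)] If $\beta_ng_n\to\infty$, then $\sup_{Q\in\Sn(M)}QN_\eta^c\to0$ in probability for all $M,\eta>0$.
\item[(ii)] If $\beta_ng_n$ is bounded along a subsequence, then there are $M,\eta,c>0$ such that, w.h.p.\ along that subsequence, every $Q\in\Sn(D_M,\DF)$ has $QN_\eta^c\ge c$.
\item[(iii)] In the setting of (ii), let $J\subset\{\rho>0\}$ be a compact interval and $\delta>0$. There is an $M$ such that, for each prior $\Pi$ whose location marginal is atomless and carried by $J$, w.h.p.\ along the subsequence every $Q\in\Sn(D_M,\Pi)$ has $\dK(Q,\Pi)\le\delta$.
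\end{enumerate}
Moreover, for a constant learning rate, $\beta_ng_n\to\infty$ is equivalent to \eqref{eqn:threshold}.
\end{theorem}

At a fixed learning rate, the precision $n^{-2}(\log n)^{-100}$ is thus safe and the precision $n^{-2}e^{-\sqrt{\log n}}$ is not. By (iii), below the threshold the posterior for the location can be nearly a copy of the prior.

The theorem also limits how quickly the divergence may grow. In \cite[Theorem 4]{MGD} any bound $M_n=o(n)$ is allowed at a fixed learning rate. Here, for $M_n\ge1$, all divergences of size $O(M_n)$ give consistency exactly when $M_n=o(g_n)$. For the size $\sqrt n$ suggested in \cite[Section 5.2]{MGD}, this means $n^{3/2}h_n\to\infty$.

Our second result identifies the rate that holds regardless of the prior.

\begin{theorem}\label{thm:rates}
Make Assumptions~\ref{asp:data} and~\ref{asp:seq}. Suppose that $\beta_ng_n\to\infty$ and that $h_n\le n^{-a}$ for some $a>3/2$. Put
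\[
r_n=(\beta_ng_n)^{-1/2}+(\Lambda_ng_n)^{-1/4},
\]
and let $\eta_n>0$.
\begin{enumerate}
\item[(i)] If $\eta_n/r_n\to\infty$, then $\sup_{Q\in\Sn(M)}QN_{\eta_n}^c\to0$ in probability for every $M$.
\item[(ii)] If $\eta_n/r_n\to0$, then there are a constant $M$ and non--random priors $\Pi_n$ such that w.h.p.\ every $Q\in\Sn(D_M,\Pi_n)$ has $QN_{\eta_n}\le1/2$.
\item[(iii)] If $\eta_n/r_n\to0$ and $\liminf\beta_ns_n>0$, then $\sup_{Q\in\Sn(M)}QN_{\eta_n}\to0$ in probability for every $M$.
\end{enumerate}
\end{theorem}

The first term of $r_n$ is the distance over which a prior can move the posterior. The second comes from sampling noise. At a fixed learning rate,
\[
r_n\asymp\frac{\log\log n}{\sqrt{\log n}}\quad\text{if }h_n=n^{-2},\qquad
r_n\asymp(n^{2-a}\log n)^{-1/4}\quad\text{if }h_n=n^{-a},\ \tfrac32<a<2 .
\]
In the second case (iii) applies. No bounded divergence then improves the rate, even if the prior is the point mass at the truth.

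The divergences proposed in \cite[Section 5.2]{MGD} are total variation, squared Hellinger distance, and Le Cam's divergence. These are bounded $f$--divergences. That is,
\[
D(Q:\Pi)=\int f\Bigl(\frac{dQ}{d\Pi}\Bigr)d\Pi+f'(\infty)\,Q^{\perp}(\Theta),
\]
where $Q^\perp$ is the part of $Q$ singular to $\Pi$, the function $f$ is convex and continuous on $[0,\infty)$ with $f(1)=0$, and $f'(\infty)=\lim_{u\to\infty} f(u)/u$ is finite. Restricting attention to this class does not improve the exponent $2$.

\begin{theorem}\label{thm:fdiv}
Make Assumption~\ref{asp:data}, fix the learning rate, and let $h_n=n^{-a}$ with $a>2$. Let $D$ be any bounded $f$--divergence, $\Pi$ any prior, and $J\subset\{\rho>0\}$ any compact interval of positive length. With probability eventually bounded away from zero, and w.h.p.\ if $a/(a-2)$ is not an integer, $L_n$ has a minimiser $\xi_n\in\Theta$ whose location lies in $J$. On this event,
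\[
T_n(\delta_{\xi_n})=\inf T_n+o_P(1).
\]
Moreover, if $D=D_{TV}$, some exact minimiser of $T_n$ gives mass $1-o_P(1)$ to $\xi_n$.
\end{theorem}

Theorem~\ref{thm:threshold}(ii) exhibits one divergence for which all GVI posteriors fail. Theorem~\ref{thm:fdiv} exhibits, for each divergence in the class, one GVI posterior that fails.

\section{A Finite Sample Bound and the Profile Likelihood}\label{sec:profile}

\subsection{A Finite Sample Bound}
Let $n_j$ be the number of observations in $I_j$. Define the profile log--likelihood and its normalisation by
\[
\ell_n(\theta)=-n\inf_GL_n(\theta,G),\qquad
R_n(\theta)=\frac1{\log4}\Bigl\{\ell_n(\theta)-\sum_jn_j\log\frac{n_j}{2n}\Bigr\}.
\]
For an integer $m$, let $\Gamma_m$ be the graph on $\{1,\dots,n\}$ that joins $i\ne i'$ when $Y_i+Y_{i'}\in\{m-1,m\}$. Call $i$ \emph{central} if $2Y_i\in\{m-1,m\}$, and \emph{active} if it is central or lies on an edge. Let $S_m$ be the number of edges, and $V_m$ the number of \emph{cherries}, that is, unordered pairs of edges with a common vertex. Finally, put $m(\theta)=\lfloor2\theta/h_n\rfloor$.

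\begin{proposition}\label{prop:count}
For every sample and every $\theta$, with $m=m(\theta)$,
\[
(S_m-2V_m)_+\le R_n(\theta)\le\tfrac12\#\{\text{active vertices}\}\le S_m+\tfrac12 .
\]
If every active vertex lies on an isolated edge, the infimum over $G$ is attained and the middle inequality is an equality.
\end{proposition}

\subsection{The Cost of Moving the Location}
For $A\subset\R$, let $\Delta_n(A)=\sup_\R\ell_n-\sup_A\ell_n$. Theorems~\ref{thm:threshold} and~\ref{thm:rates} rest on the following estimates.

\begin{proposition}\label{prop:gap}
Make Assumptions~\ref{asp:data} and~\ref{asp:seq}.
\begin{enumerate}
\item[(a)] If $g_n\to\infty$, then for each $\eta>0$ there is a $c$ with $\Delta_n(N_\eta^c)\ge cg_n$ w.h.p.
\item[(b)] For each compact interval $J\subset\{\rho>0\}$ there is a $C$ such that $\Delta_n(J')\le C(1+g_n)$ w.h.p., for each fixed interval $J'\subset J$ of positive length.
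\end{enumerate}
Suppose further that $h_n\le n^{-a}$ with $a>3/2$, and that $0<\eta_n\le1$. Then the following hold, with constants depending only on $p_0$ and $a$.
\begin{enumerate}
\item[(c)] If $\eta_n^2g_n/(1+s_n)\to\infty$, then $\Delta_n(N_{\eta_n}^c)\ge c\eta_n^2g_n$ w.h.p.
\item[(d)] If $\eta_n\to0$, $\eta_n^2g_n/s_n\to\infty$, and $J_n\subset N_{2\eta_n}$ are intervals of length $\eta_n/4$, then $\Delta_n(J_n)\le C(1+\eta_n^2g_n)$ w.h.p.
\item[(e)] If $\liminf s_n>0$ and $\eta_n^2g_n/s_n\to0$, then $\Delta_n(N_{\eta_n})/s_n\to\infty$ in probability.
\end{enumerate}
Each statement also holds along any subsequence on which its hypotheses hold.
\end{proposition}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Exact Data}
For unrounded data the likelihood can be taken with respect to Lebesgue measure or to counting measure. The latter is the generalised likelihood of Kiefer and Wolfowitz \cite{KW}, to whom the device in (i) below is also due.

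\begin{proposition}\label{prop:exact}
Make Assumption~\ref{asp:data}, and let $\Pi$ be any prior.
\begin{enumerate}
\item[(i)] Let $L_n(\theta,G)=-n^{-1}\sum_i\log G'(X_i-\theta)$ for $G$ with a continuous density $G'$. Then $\inf_GL_n(\theta,G)=-\infty$ for every $\theta$, and $\inf T_n=-\infty$ for every bounded divergence.
\item[(ii)] Let $L_n(\theta,G)=-n^{-1}\sum_i\log G\{X_i-\theta\}$, and let $D$ be a bounded $f$--divergence. Almost surely, for every $n\ge2$, the functional $T_n$ is minimised by a point mass with location $(X_1+X_2)/2$.
\end{enumerate}
\end{proposition}

The proof of \cite[Proposition 8]{MGD} uses densities and takes their negative log--likelihood to be non--negative. Part (i) shows that this step fails.

\subsection{The Bayes Posterior}
For comparison, we check that the calculation of \cite{DF} is unaffected by fine rounding. Let
\[
\Phi(\theta)=\int\log\alpha'(x-\theta)\,p_0(x)\,dx .
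\]
The densities of \cite{DF} are constructed so that $\theta_0$ does not maximise $\Phi$.

\begin{proposition}\label{prop:bayes}
Make Assumption~\ref{asp:data}, let $h_n=n^{-a}$ with $a>1$, and suppose that $\Phi(\theta_0)<\sup\Phi$. Then $\DF(N_\eta\mid Y_1,\dots,Y_n)\to0$ in probability for some $\eta>0$.
\end{proposition}

For $1<a\le2$ and a fixed learning rate, every bounded divergence therefore succeeds where Bayes' rule fails, with the same prior, data, and likelihood.

\section{Proofs}\label{sec:proofs}

We drop the index $n$ from $h,\lambda,\Lambda,g$, and $s$, and take $n$ large.

\subsection{Counting Mirrored Pairs}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Since $I_j+I_{j'}=[(j+j')h,(j+j'+2)h)$, the reflection $2\theta-I_j$ meets $I_{j'}$ exactly when $j+j'\in\{m-1,m\}$.

For an occupied cell, let $c_j=2$ if its reflection meets no occupied cell, and $c_j=1$ otherwise. Every law $P$ symmetric about $\theta$ satisfies $\sum_jc_jP(I_j)\le1$, the sum being over occupied cells. Gibbs' inequality gives
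\[
\sum_jn_j\log P(I_j)\le\sum_jn_j\log\frac{n_j}{c_jn}
=\sum_jn_j\log\frac{n_j}{2n}+(\log2)\sum_{j:c_j=1}n_j .
\]
The last sum counts the active vertices. Any two central vertices are adjacent, so at most $2S_m+1$ vertices are active. This proves the upper bounds.

For each isolated edge $\{i,i'\}$, choose $x_i\in I_{Y_i}$ and $x_{i'}\in I_{Y_{i'}}$ with $x_i+x_{i'}=2\theta$. For every other $i$ choose any $x_i\in I_{Y_i}$. The law
\[
P=\frac1{2n}\sum_i(\delta_{x_i}+\delta_{2\theta-x_i})
\]
is symmetric about $\theta$ and has $P(I_j)\ge n_j/(2n)$. A cell containing an end of an isolated edge contains no observation outside that edge, and so has $P(I_j)\ge n_j/n$. Hence $R_n(\theta)$ is at least the number of isolated edges, which is at least $S_m-2V_m$. If these edges cover the active vertices, then $P$ attains the upper bound.
\end{proof}

Let $q_m=\Prob(Y_1+Y_2\in\{m-1,m\})$ and $\mu_m=\E S_m=\binom n2q_m$. Given $X_1=x$, the edge $\{1,2\}$ lies in $\Gamma_{m(\theta)}$ when $X_2$ falls in a certain interval of length $2h$ containing $2\theta-x$. As $p_0$ is Lipschitz, uniformly in $\theta$ and $m$,
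\begin{equation}\label{eqn:mu}
\mu_{m(\theta)}=\lambda\{\rho(\theta)+O(1/n)\},\qquad\mu_m\le b\lambda,\qquad\sum_m\mu_m\le n^2 .
\end{equation}
Only $O(1/h)$ values of $m$ have $\mu_m>0$. Removing leaves one at a time shows that a given forest with $k$ edges is present with probability at most
\begin{equation}\label{eqn:forest}
(2bh)^k .
\end{equation}
This remains true if different edges are required to lie in different graphs $\Gamma_m$.

\subsection{Coarse Precision}

\begin{lemma}\label{lem:moments}
For every integer $r\ge1$, uniformly in $m$,
\[
\E(S_m-\mu_m)^{2r}+\E(V_m-\E V_m)^{2r}\le C_r(\lambda+\lambda^r).
\]
Consequently, if $\lambda\ge n^{1/4}$, then $\sup_\theta|R_n(\theta)/\lambda-\rho(\theta)|\to0$ in probability.
\end{lemma}

\begin{proof}
Expand either moment over $2r$--tuples of edges or cherries of the complete graph. A term vanishes if one member of the tuple is vertex disjoint from all the others. Otherwise their union has $k\le r$ components and $v\ge2k$ vertices. The number of edges in a spanning forest is subadditive under unions of graphs. Multiplying out the centred indicators and using \eqref{eqn:forest} therefore bounds the term by $4^r(2bh)^{v-k}$. There are at most $C_rn^v$ tuples on $v$ vertices, and $n^vh^{v-k}=\lambda^k(nh)^{v-2k}\le\lambda^k$. This proves the moment bound.

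Let $\lambda\ge n^{1/4}$ and $r=17$. The probability that some $S_m$ or $V_m$ deviates from its mean by more than $\lambda^{3/4}$ is $O(n^2\lambda^{-17/2})=o(1)$. Also $\E V_m\lesssim n^3h^2=o(\lambda)$. Proposition~\ref{prop:count} and \eqref{eqn:mu} complete the proof.
\end{proof}

\subsection{Fine Precision}\label{sec:fine}
In this subsection we fix $\epsilon\in(0,1/4]$ and suppose that
\begin{equation}\label{eqn:fine}
\lambda\le n^{1/2-\epsilon}.
\end{equation}
Let $K_m$ be the largest number of disjoint edges in $\Gamma_m$. A set of $k$ disjoint edges is called a $k$--matching.

\begin{lemma}\label{lem:matching}
There is a $C$, depending only on $\epsilon$, with $\sup_\theta|R_n(\theta)-K_{m(\theta)}|\le C$ w.h.p.
\end{lemma}

\begin{proof}
The expected number of triples of observations lying within two consecutive cells is $O(n^3h^2)=O(n^{-2\epsilon})$. So w.h.p.\ all degrees in all the graphs $\Gamma_m$ are at most two, and each vertex lies in at most three cherries. By \eqref{eqn:forest}, the probability that some $\Gamma_m$ has $r$ vertex disjoint cherries is
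\[
O\bigl(h^{-1}(n^3h^2)^r\bigr)=O\bigl(n^{3/2-2\epsilon(r-1)}\bigr),
\]
which is $o(1)$ for a large fixed $r$. Every cherry meets a maximal disjoint family, so w.h.p.\ $V_m\le9r$ for all $m$. Now use $S_m-2V_m\le K_m\le S_m$ and Proposition~\ref{prop:count}.
\end{proof}

We next compare the $K_m$ with independent Poisson variables. We need Suen's inequality \cite{Suen}, in the form of \cite[Theorem 8.7.1]{AS}. Let finitely many events $B_e$ be indexed by the vertices of a graph, so that any two disjoint subfamilies with no edge between them are independent. Then
\[
\Bigl|\frac{\Prob(\bigcap_eB_e^c)}{\prod_e\Prob(B_e^c)}-1\Bigr|\le\exp(y)-1,\qquad
y=\sum_{e\sim e'}\frac{\Prob(B_e\cap B_{e'})+\Prob(B_e)\Prob(B_{e'})}{\prod_{l\sim e\text{ or }l\sim e'}\Prob(B_l^c)},
\]
where the sum is over ordered adjacent pairs.

Write $w_\mu(k)=e^{-\mu}\mu^k/k!$ and $\overline w_\mu(x)=\sum_{k\ge x}w_\mu(k)$. The tail $\overline w_\mu(x)$ increases with $\mu$.

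\begin{lemma}\label{lem:poisson}
Let the set $\M\subset\mathbb Z$ and the integer $x\ge1$ depend on $n$, and put $W=\sum_{m\in\M}\overline w_{\mu_m}(x)$. Then
\[
\Prob\Bigl(\max_{m\in\M}K_m\ge x\Bigr)\le(1+o(1))W+o(1).
\]
If every $m\in\M$ is even and has $\mu_m\ge c\lambda$, then this probability is at least $W/(1+W)-o(1)$.
\end{lemma}

\begin{proof}
Put $\bar k=\lfloor n^{(1-\epsilon)/2}\rfloor$. Both $\Prob(K_m\ge k)$ and $\overline w_{\mu_m}(k)$ are at most $\mu_m^k/k!$. By \eqref{eqn:mu}, their sums over $m$ at $k=\bar k+1$ are at most $n^2(b\lambda)^{\bar k}/\bar k!=o(1)$. We may therefore disregard values above $\bar k$. The estimates below are uniform in $1\le k,k'\le\bar k$ and in $m,m'$.

\emph{Absence of edges.} Let $\Sigma$ be a set of at most four integers, and $U$ a set of at most $4\bar k$ vertices. Condition on $(Y_v)_{v\in U}$. For distinct $i,i'\notin U$, consider
\[
B_{\{i,i'\}}=\{Y_i+Y_{i'}\in\Sigma\},\qquad
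B_{\{i\}}=\{Y_i+Y_v\in\Sigma\text{ for some }v\in U\}.
\]
These events have probabilities $O(h)$ and $O(\bar kh)$ respectively. Declare two of them adjacent when their index sets meet. Two adjacent events of the first kind have joint probability $O(h^2)$, and two of different kinds have joint probability $O(\bar kh^2)$. The neighbours of any event have total probability $O(nh)$. Thus $y=O(n^3h^2)=o(1)$ in Suen's inequality. Since $n\bar kh+n^2h^2=o(1)$, the conditional probability that none of the events occurs is
\begin{equation}\label{eqn:void}
(1+o(1))\exp\Bigl\{-\binom n2\Prob(Y_1+Y_2\in\Sigma)\Bigr\}.
\end{equation}
The same holds if the events $B_{\{i\}}$ are omitted.

\emph{One graph.} The complete graph has
\[
\frac{n!}{(n-2k)!\,2^kk!}=(1+o(1))\frac1{k!}\binom n2^k
\]
$k$--matchings $E$, and each lies in $\Gamma_m$ with probability $q_m^k$. If $K_m=k$, then some such $E$ is present and no edge of $\Gamma_m$ is disjoint from it. By \eqref{eqn:void},
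\begin{equation}\label{eqn:one}
\Prob(K_m=k)\le(1+o(1))w_{\mu_m}(k).
\end{equation}
A union bound gives the first assertion.

Now let $\mu_m\ge c\lambda$, so that $q_m\asymp h$. Given $E\subset\Gamma_m$, the pairs of labels on different edges of $E$ are independent, and each label takes any given value with probability at most $2b^2h^2/q_m=O(h)$. So a further edge among the vertices of $E$ has conditional probability $O(k^2h)=o(1)$. Applying \eqref{eqn:void} with the events $B_{\{i\}}$ included, $E$ is the whole edge set of $\Gamma_m$ with probability $(1+o(1))q_m^ke^{-\mu_m}$. These events are disjoint for different $E$. Hence \eqref{eqn:one} is an asymptotic equality.

\emph{Two graphs.} Let $m'\ge m+2$ and $\mu_m,\mu_{m'}\ge c\lambda$. Matchings $E\subset\Gamma_m$ and $E'\subset\Gamma_{m'}$ have no common edge. Their union has no cycle either. Indeed, a cycle would alternate between them, and its $2r$ labels would sum to at most $rm$ and to at least $r(m'-1)$.

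So consider a $k$--matching $E$ and a $k'$--matching $E'$ with no common edge, whose union is a forest. Suppose they share $j$ vertices. At most $2j$ edges of the union are not isolated. By \eqref{eqn:forest},
\[
\Prob(E\subset\Gamma_m,\ E'\subset\Gamma_{m'})\le C^{j}q_m^kq_{m'}^{k'} .
\]
Among all pairs of matchings, the proportion that share $j$ vertices is at most $(4kk'/n)^j$, and $\sum_{j\ge0}(4C\bar k^2/n)^j=1+o(1)$. If $E$ and $E'$ are both maximum matchings, then no pair disjoint from their vertices has its sum in $\Sigma=\{m-1,m,m'-1,m'\}$. Thus \eqref{eqn:void} yields
\[
\Prob(K_m=k,\ K_{m'}=k')\le(1+o(1))\,w_{\mu_m}(k)\,w_{\mu_{m'}}(k').
\]

Finally, let $Z=\#\{m\in\M:x\le K_m\le\bar k\}$ and $W'=\sum_{m\in\M}\sum_{x\le k\le\bar k}w_{\mu_m}(k)$. We have shown that $W'=W-o(1)$, that $\E Z=(1+o(1))W'$, and that $\E Z^2\le(1+o(1))(W'+W'^2)$. The second assertion follows from $(\E Z)^2\le\Prob(Z>0)\,\E Z^2$.
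\end{proof}

It remains to locate the relevant Poisson quantiles. Put
\[
d=\sqrt{\Lambda g}=\Lambda s,\qquad\varpi=\frac d{\sqrt{\lambda+d}} .
\]
From \eqref{eqn:g} we have $d\ge\Lambda/\log(e+\Lambda/\lambda)\ge1/2$, $d^2\ge\Lambda\lambda$, and $g\le\lambda+d$. Hence $1\lesssim\varpi^2\le\Lambda$. Also $d+g=o(n)$. To see this, note that $\Lambda\le3\log n$ if $\lambda\ge1/n$, while otherwise $\Lambda\le3\log(1/\lambda)$ and $d=O(1)$.

Choose a \emph{scale} $\eta\in[1/n,1]$, which may depend on $n$. By \eqref{eqn:fine} we have $\log n\le2\Lambda/3$, so
\[
\Lambda':=\log\frac{\eta}{h\varpi}\in[\Lambda/4,2\Lambda].
\]
Let $H(\mu,x)=\int_\mu^x\log(t/\mu)\,dt$, and define $\kappa(\mu)>\mu$ by $H(\mu,\kappa(\mu))=\Lambda'$.

\begin{lemma}\label{lem:tails}
Let $\mu/\lambda$ range over a compact subset of $(0,\infty)$. Write $\kappa=\kappa(\mu)$ and $u=\log(\kappa/\mu)$. Uniformly in $\mu$ and $\eta$,
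\begin{equation}\label{eqn:kappa}
u\asymp1/s,\qquad\kappa-\mu\asymp d,\qquad\mu\kappa'(\mu)\asymp g .
\end{equation}
Moreover, for integers $x\ge(\kappa+\mu)/2$,
\begin{align}
\overline w_\mu(x)&\lesssim(h/\eta)\,e^{-u(x-\kappa)},\label{eqn:tailup}\\
\overline w_\mu(x)&\gtrsim(h/\eta)\,e^{u(\kappa-x)/2}\qquad\text{if also }x\le\kappa.\label{eqn:taillow}
\end{align}
\end{lemma}

\begin{proof}
Concavity of the logarithm gives $u(\kappa-\mu)/2\le\Lambda'\le u(\kappa-\mu)$, so $u(e^u-1)\asymp\Lambda/\lambda$. If $\Lambda\le\lambda$, then $u\asymp\sqrt{\Lambda/\lambda}$ and $g\asymp\lambda$. Otherwise $u\asymp\log(e+\Lambda/\lambda)$ and $g\asymp\Lambda/u^2$. In both cases $u\asymp1/s$, and hence $\kappa-\mu\asymp\Lambda s=d$. Implicit differentiation gives $\mu\kappa'(\mu)=(\kappa-\mu)/u\asymp g$.

For integers $x\ge\mu+\sqrt\mu$ we have
\begin{equation}\label{eqn:stirling}
\overline w_\mu(x)=w_\mu(x)\sum_{j\ge0}\prod_{i=1}^j\frac{\mu}{x+i}\asymp\frac{\sqrt x}{x-\mu}\,e^{-H(\mu,x)} .
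\end{equation}
Indeed, $w_\mu(x)\asymp x^{-1/2}e^{-H(\mu,x)}$ by Stirling's formula, and the series is at most $x/(x-\mu)$. For the reverse bound its first term suffices if $x\ge2\mu$. Otherwise each term with $j\le\mu/(x-\mu)$ is at least $e^{-2}$.

Since $d\ge\sqrt{\Lambda\lambda}$, the estimate \eqref{eqn:stirling} applies to all $x\ge(\kappa+\mu)/2$. The factor $\sqrt x/(x-\mu)$ decreases in $x$, and is of order $1/\varpi$ on $[(\kappa+\mu)/2,\kappa]$. Also $e^{-\Lambda'}=h\varpi/\eta$. Now \eqref{eqn:tailup} follows from the convexity bound $H(\mu,x)\ge\Lambda'+u(x-\kappa)$. Likewise \eqref{eqn:taillow} follows because $\log(t/\mu)\ge u/2$ for $t\ge(\kappa+\mu)/2$.
\end{proof}

\subsection{The Shape of the Profile Likelihood}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Along those $n$ with $\lambda>n^{1/4}$ we have $g\sim\lambda$, and (a) and (b) follow from Lemma~\ref{lem:moments} and \eqref{eqn:rho}. For all five parts we may therefore assume \eqref{eqn:fine}.

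Write $R_n(A)=\sup_AR_n$, so that $\Delta_n(A)=\{R_n(\R)-R_n(A)\}\log4$. For a given scale $\eta$, put $\kappa_0=\kappa(\lambda\rho(\theta_0))$. By \eqref{eqn:kappa} and $g=o(n)$, the error $O(\lambda/n)$ in \eqref{eqn:mu} changes $\kappa$ by $o(1)$.

\emph{A lower bound.} Let $J$ be an interval of length $\gtrsim\eta$ on which $\rho\ge\varrho$, where $\varrho$ is bounded away from zero. Both may depend on $n$. We claim that
\begin{equation}\label{eqn:lower}
R_n(J)\ge\kappa_0-Cg\{\rho(\theta_0)-\varrho\}-C-O_P(s),
\end{equation}
where $C$ depends only on $p_0$, $\epsilon$, and the lower bound on $\varrho$.

Let $\M$ consist of the even values of $m(\theta)$ for $\theta\in J$. Then $|\M|\gtrsim\eta/h$, and $\mu_m\ge\mu:=\lambda(\varrho-C/n)$ on $\M$. By \eqref{eqn:kappa}, it is enough to show that $R_n(J)\ge\kappa(\mu)-C-O_P(s)$. If $\kappa(\mu)-\mu\le4$, then $\lambda\le d^2/\Lambda=o(1)$, so $\kappa(\mu)\le5$, and this follows from $R_n\ge0$. Otherwise fix $t>0$ and put $x=\lfloor\kappa(\mu)-ts\rfloor$. As $s=d/\Lambda$, eventually $x\ge(\kappa(\mu)+\mu)/2$. By \eqref{eqn:taillow}, the sum $W$ of Lemma~\ref{lem:poisson} is at least $ce^{ct}$. The claim follows from Lemmas~\ref{lem:matching} and~\ref{lem:poisson} on taking $t$ large.

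\emph{An upper bound.} Fix a bounded interval $J^\star\supset N_2$ outside which $\mu_{m(\theta)}=0$ for all large $n$. By \eqref{eqn:rho}, for a small constant $c_0$,
\[
\tilde\rho(\theta):=\rho(\theta_0)-c_0(\theta-\theta_0)^2\ge\max\{\rho(\theta),\rho(\theta_0)/2\}\qquad\text{on }J^\star .
\]
Thus $\mu_{m(\theta)}\le\tilde\mu(\theta):=\lambda\{\tilde\rho(\theta)+C/n\}$ on $J^\star$. By \eqref{eqn:kappa}, for some $c_1>0$,
\[
\kappa(\tilde\mu(\theta))\le\kappa_0-c_1g(\theta-\theta_0)^2+1 .
\]
Let $A$ be a set meeting $J^\star$, and let $A^+$ be its $h$--neighbourhood. Suppose that $z+c_1g(\theta-\theta_0)^2\ge0$ on $A^+$. Apply Lemmas~\ref{lem:matching} and~\ref{lem:poisson} and the bound \eqref{eqn:tailup} with $x=\lceil\kappa_0+z+1\rceil$. Each value of $m(\theta)$ is taken on an interval of length $h/2$, so the sum over $m$ is bounded by an integral:
\begin{align}
\Prob\{R_n(A)>\kappa_0+z+C\}
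&\le\frac C\eta\int_{A^+}\exp\Bigl\{-\frac cs\bigl(z+c_1g(\theta-\theta_0)^2\bigr)\Bigr\}d\theta+o(1).\label{eqn:upper}
\end{align}
Taking $A=\R$ and $z=ts$ bounds the right side by $Ce^{-ct}\eta^{-1}\sqrt{s/g}+o(1)$. Hence
\begin{equation}\label{eqn:global}
R_n(\R)\le\kappa_0+C+O_P(s)\qquad\text{if }\eta^2\gtrsim s/g=1/d .
\end{equation}

\emph{The five statements.} Since $d+g=o(n)$, each scale chosen below eventually lies in $[1/n,1]$.

For (b), take the scale $1$ and recall that $d\ge1/2$. Then \eqref{eqn:lower} and \eqref{eqn:global} give $\Delta_n(J')\le C(1+g)+O_P(s)$, and $s=o(1+g)$.

For (c), take the scale $\eta=\eta_n$, with $A=N_\eta^c$ and $z=-c_1g\eta^2/8$. On $A^+$ we have $|\theta-\theta_0|\ge\eta/2$, and so
\[
z+c_1g(\theta-\theta_0)^2\ge c_1g(\theta-\theta_0)^2/2 .
\]
The right side of \eqref{eqn:upper} is therefore at most $C\eta^{-1}\sqrt{s/g}+o(1)=o(1)$. Thus $R_n(N_\eta^c)\le\kappa_0-c_1g\eta^2/8+C$ w.h.p. For a small fixed $\delta>0$, \eqref{eqn:lower} and \eqref{eqn:rho} give
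\[
R_n(N_{\delta\eta})\ge\kappa_0-C\delta^2g\eta^2-C-O_P(s).
\]
Choosing $C\delta^2\le c_1/16$ proves (c). Part (a) is the case of a constant $\eta\le1$, because $g\to\infty$ implies $g/(1+s)\to\infty$. Larger $\eta$ follow by monotonicity.

For (d), take the scale $\eta_n$. Then \eqref{eqn:rho}, \eqref{eqn:lower}, and \eqref{eqn:global} give $\Delta_n(J_n)\le C(1+\eta_n^2g)+O_P(s)$, and $s=o(\eta_n^2g)$.

For (e), take the scale $\eta=\sqrt{s/g}=(\Lambda s)^{-1/2}$, which tends to zero. By \eqref{eqn:lower}, $R_n(\R)\ge R_n(N_\eta)\ge\kappa_0-O_P(s)$. Since $\eta_n=o(\eta)$, the function $m(\theta)$ takes $o(\eta/h)$ values on $N_{\eta_n}$. Fix $t>0$, and put $\mu=\tilde\mu(\theta_0)$ and $x=\lceil\kappa(\mu)-ts\rceil$. By \eqref{eqn:tailup}, each of these values has $\overline w_{\mu_m}(x)\lesssim e^{Ct}h/\eta$. So $W\to0$ in Lemma~\ref{lem:poisson}, and $R_n(N_{\eta_n})\le\kappa_0-ts+C$ w.h.p. As $t$ is arbitrary and $s$ is bounded below, (e) follows.

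No step above requires $n$ to run through all integers, so the statements also hold along subsequences.
\end{proof}

\subsection{The Threshold and the Rate of Convergence}
Two deterministic bounds connect the profile likelihood to GVI. The first is the argument of \cite[Proposition 5]{MGD}. Comparison with point masses shows that each $Q\in\Sn(M)$ has $n\int(L_n-\inf L_n)\,dQ\le M/\beta_n+1$. By Markov's inequality,
\begin{equation}\label{eqn:markov}
QA\le\frac{M+\bar\beta}{\beta_n\Delta_n(A)} .
\end{equation}
The second says that the prior can select among near maximisers. For $J=[t_-,t_+]$, put
\[
\tau_\Pi(J)=\max\{\Pi(-\infty,t_-),\ \Pi(t_+,\infty)\}.
\]

\begin{lemma}\label{lem:pull}
Let $\Pi$ have an atomless location marginal. Suppose that $J$ is partitioned into intervals $J_1,\dots,J_k$ with $\Pi J_i\le\delta$ and $\Delta_n(J_i)\le\Delta$. Then every $Q\in\Sn(D_M,\Pi)$ satisfies
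\[
\dK(Q,\Pi)\le\tau_\Pi(J)+\delta+\frac{1+\beta_n(\Delta+2)}M .
\]
\end{lemma}

\begin{proof}
Order the intervals from left to right. Choose $\xi_i\in\Theta$ with location in $J_i$ and $nL_n(\xi_i)\le n\inf L_n+\Delta+1$. Let $\nu$ give mass $\Pi J_i$ to $\xi_i$, with the prior mass to the left of $J$ added to $\xi_1$ and that to the right added to $\xi_k$. Then $\dK(\nu,\Pi)\le\tau_\Pi(J)+\delta$. Therefore
\[
\frac M{\beta_n}\dK(Q,\Pi)\le T_n(Q)-n\inf L_n\le T_n(\nu)+1-n\inf L_n
\le\Delta+2+\frac{1+M\{\tau_\Pi(J)+\delta\}}{\beta_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\beta_ng_n\to\infty$, then $g_n\to\infty$. Part (i) follows from \eqref{eqn:markov} and Proposition~\ref{prop:gap}(a).

Now pass to a subsequence on which $\beta_ng_n$ is bounded. Fix a compact interval $J\subset\{\rho>0\}$ of positive length and $\delta>0$. Given a prior with atomless location marginal, partition $J$ into finitely many intervals of positive length and prior mass at most $\delta/2$. By Proposition~\ref{prop:gap}(b), Lemma~\ref{lem:pull} applies w.h.p.\ with $\Delta=C(1+g_n)$, where $C$ does not depend on the partition. As $\beta_n\Delta$ is bounded, there is an $M$, not depending on the prior, such that w.h.p.
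\begin{equation}\label{eqn:copy}
\dK(Q,\Pi)\le\tau_\Pi(J)+\delta\qquad\text{for all }Q\in\Sn(D_M,\Pi).
\end{equation}
This proves (iii).

For (ii), take $\Pi=\DF$ and $J=N_{2\eta}$, with $\eta$ small enough that $\rho>0$ on $J$. Every $Q$ satisfies $\dK(Q,\Pi)\ge\tau_\Pi(N_\eta)-QN_\eta^c$. The normal density is positive, so $\delta:=\{\tau_\Pi(N_\eta)-\tau_\Pi(N_{2\eta})\}/2>0$. Then \eqref{eqn:copy} gives $QN_\eta^c\ge\delta$.

For the last assertion, note that $g\ge\Lambda/\log^2(e+\Lambda)\to\infty$ along those $n$ with $\lambda\ge1$. For the other $n$, put $t=\log(1/\lambda)$, so that $\Lambda=2\log n+t$. Then $g\to\infty$ if and only if $t+\log\Lambda=o(\sqrt\Lambda)$. This is equivalent to $t=o(\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We have $r_n\to0$ and $r_n^2g_n\asymp\beta_n^{-1}+s_n\gtrsim1+s_n$.

In (i) we may assume $\eta_n\le1$. Proposition~\ref{prop:gap}(c) gives $\beta_n\Delta_n(N_{\eta_n}^c)\ge c\beta_n\eta_n^2g_n\to\infty$ w.h.p., and \eqref{eqn:markov} applies.

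In (iii) we have $\liminf s_n>0$ and $r_n^2g_n\asymp s_n$. Proposition~\ref{prop:gap}(e) gives $\beta_n\Delta_n(N_{\eta_n})\to\infty$ in probability, and \eqref{eqn:markov} applies again.

For (ii), put $t_n=(\beta_ng_n)^{-1/2}$. Let $\Pi_n$ be any prior whose location marginal is uniform on $J=[\theta_0+t_n,\theta_0+2t_n]$. Every subsequence has a further subsequence on which $\beta_ns_n$ either is bounded away from zero or tends to zero. In the first case (iii) gives the conclusion for every $M$. In the second, $t_n\sim r_n$ and $t_n^2g_n/s_n\to\infty$. By Proposition~\ref{prop:gap}(d), each quarter $J_i$ of $J$ has $\Delta_n(J_i)\le C(1+\beta_n^{-1})$ w.h.p., where $C$ does not depend on the subsequence. For a large fixed $M$, Lemma~\ref{lem:pull} with $\delta=1/4$ gives $\dK(Q,\Pi_n)\le1/2$ for all $Q\in\Sn(D_M,\Pi_n)$. Eventually $\eta_n<t_n$, and then $QN_{\eta_n}\le Q(-\infty,\theta_0+t_n]\le1/2$.
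\end{proof}

\subsection{Bounded $f$--Divergences}

\begin{proof}[Proof of Theorem~\ref{thm:fdiv}]
Let $k=\lfloor a/(a-2)\rfloor\ge1$. Then $\lambda^{k+1}/h\to0$ and $\lambda^k/h\ge1$. Moreover $\lambda^k/h\to\infty$ unless $a/(a-2)$ is an integer.

By \eqref{eqn:forest} and a union bound, the following holds outside an event of probability $O(h^{-1}n^{2k+2}h^{k+1})=o(1)$. No $\Gamma_m$ contains a forest with $k+1$ edges, and none contains a forest with $k$ edges together with a central vertex outside it. A spanning forest of a graph with $v$ non--isolated vertices has at least $v/2$ edges. So every $\Gamma_m$ has at most $2k$ active vertices, and $R_n\le k$ on $\R$.

On the same event, $K_m\ge k$ forces the edges of $\Gamma_m$ to form a $k$--matching that covers the active vertices, since adding an edge to a matching produces a forest. By Proposition~\ref{prop:count}, every $\theta$ with $m(\theta)=m$ is then the location of a minimiser of $L_n$. Apply Lemma~\ref{lem:poisson} with $x=k$ to the even values of $m(\theta)$, $\theta\in J$. Since $W\gtrsim\lambda^k/h$, a minimiser $\xi_n$ with location in $J$ exists with the stated probability.

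Next, put $\psi=n(L_n-\inf L_n)$ and $A_n=\{\psi\le n\}\subset\Theta$. As $R_n\ge0$, the likelihood $e^{-nL_n}$ is at least $(2en)^{-n}$ on $A_n$. At any fixed hypothesis its expectation is at most $(bh)^n$, because each cell has true probability at most $bh$. By Markov's inequality and Fubini's theorem,
\[
\E\,\Pi(A_n)\le(2ebnh)^n\to0 .
\]
The divergence is at most $M=f(0)+f'(\infty)$. Any $Q$ with $T_n(Q)\le T_n(\delta_{\xi_n})$ therefore has $Q(A_n^c)\le M/(\beta n)$. By Jensen's inequality, $D(Q:\Pi)$ is at least the $f$--divergence between Bernoulli laws with parameters $Q(A_n)$ and $\Pi(A_n)$. That quantity tends to $M$ as the parameters tend to $1$ and $0$. Uniformly over such $Q$, we obtain
\[
T_n(Q)\ge n\inf L_n+M/\beta-o_P(1)\ge T_n(\delta_{\xi_n})-o_P(1).
\]

Finally, let $D=D_{TV}$ and $\bar\psi=\min(\psi,1/\beta)$. For every $Q$,
\[
\int\psi\,dQ+\frac1\beta D_{TV}(Q:\Pi)\ge\int\bar\psi\,d\Pi .
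\]
Equality holds for $Q=\Pi(\cdot\cap A)+\Pi(A^c)\delta_{\xi_n}$, where $A=\{\psi\le1/\beta\}$. Eventually $A\subset A_n$, so $\Pi(A^c)=1-o_P(1)$.
\end{proof}

\subsection{The Examples}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For (i), take
\[
G=\tfrac12\mathcal N(0,1)+\tfrac14\mathcal N(X_1-\theta,\sigma^2)+\tfrac14\mathcal N(\theta-X_1,\sigma^2)
\]
and let $\sigma\to0$. Evaluating $T_n$ at the corresponding point masses gives the second claim.

For (ii), the sums $X_i+X_{i'}$, $i\le i'$, are almost surely distinct. For any $\theta$, at most two observations then have their reflection in the sample. The proof of Proposition~\ref{prop:count}, with singletons as cells, bounds the likelihood by $4(2n)^{-n}$. This value is attained by symmetrising the empirical law about $(X_1+X_2)/2$.

Each $P_{\theta,G}$ has countably many atoms. By Fubini's theorem, almost surely $L_n=\infty$ holds $\Pi$--almost everywhere. Every $Q$ with $T_n(Q)<\infty$ is thus singular to $\Pi$, and has $D(Q:\Pi)=f(0)+f'(\infty)$. So the point mass at any minimiser of $L_n$ minimises $T_n$.
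\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Put $\phi_i(x)=\frac12\{\mathbf 1(\theta+x\in I_{Y_i})+\mathbf 1(\theta-x\in I_{Y_i})\}$ and $\alpha_i=\int\phi_i\,d\alpha=\alpha(I_{Y_i}-\theta)$. For a Dirichlet process of total mass one, the ties among $n$ draws are distributed as the cycles of a uniform permutation, and the distinct values are independent with law $\alpha$ \cite{BM}. The marginal likelihood of $\theta$ is therefore
\[
Z_n(\theta)=\frac1{n!}\sum_{\sigma}\ \prod_{\text{cycles }B\text{ of }\sigma}\ \int\prod_{i\in B}\phi_i\,d\alpha .
\]

The product $\phi_i\phi_{i'}$ vanishes unless $Y_i=Y_{i'}$ or $\{i,i'\}\in\Gamma_{m(\theta)}$. Let $U$ be the largest number of such pairs over all $\theta$. The expected number of tied pairs is $O(\lambda)$. For any $\gamma$ with $\max(2-a,0)<\gamma<1$, Lemma~\ref{lem:moments} with a large $r$ gives $\max_mS_m\le n^\gamma$ w.h.p. Hence $U=o_P(n/\log n)$.

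A contributing permutation sends each $i$ to itself or to a partner in such a pair, so there are at most $e^{2U}$ of them. Each has at least $n-U$ cycles, and hence contributes at most $(\min_i\alpha_i)^{-U}\prod_i\alpha_i$. The identity contributes $\prod_i\alpha_i$. Since $\log\alpha'$ is Lipschitz, $\alpha_i=h\alpha'(X_i-\theta)e^{O(h)}$, and the uniform law of large numbers gives
\[
\log\{n!\,h^{-n}Z_n(\theta)\}=n\Phi(\theta)+o_P(n)
\]
uniformly on compact sets. It remains to compare a small $N_\eta$ with an interval on which $\Phi$ exceeds $\sup_{N_\eta}\Phi$ by a fixed amount.
\end{proof}

\section{Concluding Remarks}\label{sec:discussion}

A divergence bounded by $M$ lets the prior overrule about $M/\beta_n$ units of log--likelihood. The theory of \cite{MGD} applies when wrong hypotheses cost order $n$. In the Diaconis--Freedman model with $nh_n\to0$, a wrong location in $\{\rho>0\}$ can be approached at cost $O(1+g_n)$, and $g_n$ tends to zero as the data become exact. Comparing these two quantities gives the threshold of Theorem~\ref{thm:threshold}.

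Our positive results hold in probability, and we have not determined the threshold for almost sure convergence. The exact rate for $n^{-3/2}\lesssim h_n\ll n^{-1}$, where mirrored pairs begin to overlap, remains open. So does the behaviour of a given bounded $f$--divergence in the window between \eqref{eqn:threshold} and the precisions $n^{-a}$, $a>2$, of Theorem~\ref{thm:fdiv}.

\end{document}
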